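\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,noline,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\rot}{\mathrm{rot}}
\newcommand{\app}{$^\star$}

\title{Adaptive BSTs for All-to-All Requests under Rotation Cost:\\
A Deterministic $O(\log\log n)$-Competitive Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary search tree can act as a communication network. A request between two nodes costs their distance, and rotations let the tree follow the traffic. When all requests start at the root, online algorithms within a factor $O(\log\log n)$ of the offline optimum have been known for two decades. For requests between arbitrary pairs, we know of no published ratio below the trivial $O(\log n)$.

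We give a deterministic online algorithm that serves every sequence of pairs at total cost $O(n+\OPT\cdot\log\log n)$. Here $\OPT$ is the cost of the best offline algorithm, and both sides pay one unit per routing hop and one unit per rotation, anywhere in the tree. The algorithm is centralized and runs in polynomial time. Its ratio matches the best published one for a single source.

The proof rests on a new lower bound for offline algorithms. It applies to pairs, for which Wilber's interleave bound fails.
\end{abstract}

\section{Introduction}

How well can a binary search tree (BST) adapt to requests that it does not know in advance? Sleator and Tarjan~\cite{ST} conjectured that splay trees are within a constant factor of the best offline tree. Tango trees~\cite{DHIP} achieve the factor $O(\log\log n)$ by charging their work to Wilber's interleave bound~\cite{Wilber}. This is still the best published ratio. It was recently proved for Greedy~\cite{Lew}, following~\cite{GPSW}, and up to lower-order factors for splay trees~\cite{Chmel}. All of these results concern the \emph{single-source} model, where every request starts at the root.

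SplayNet~\cite{SplayNet} introduced the \emph{all-to-all} model, where the tree is a network and a request joins two arbitrary nodes. The general guarantee for SplayNet and its $k$-ary extension~\cite{Feder} is the sum of the entropies of the sources and of the destinations. This can be $\Theta(\log n)$ per request when a fixed tree pays $1$. Avin and Schmid~\cite{AS} name competitiveness against the dynamic offline optimum as the main goal for self-adjusting networks.

Shiran~\cite{Shiran} studies the two models side by side when any restructuring has one fixed price. For all-to-all requests, that paper gives a lower bound of $\frac14\log_2 n$ on the deterministic competitive ratio. Its key observation is that a single BST can make all pairs of a non-crossing matching adjacent. The same observation shows why Tango trees do not carry over when one pays per rotation. Request the pairs $(i,n+1-i)$, $i\le n/2$, in bit-reversal order. The interleave bound of the sources is $\Omega(n\log n)$, but a fixed tree pays only $n/2$.

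\textbf{In this work}, we show that under rotation cost the all-to-all model nevertheless admits the ratio of Tango trees. Throughout, rotations may be made anywhere in the tree, and one controller sees all requests.
\begin{itemize}
\item \textbf{Offline lower bound.} In Section~\ref{sec:off}, we define a marking process with $O(\log\log n)$ scales. The number of markings at each scale is at most a constant times the offline cost, apart from start-up terms that sum to $O(n)$ (Theorem~\ref{thm:lb}).
\item \textbf{Competitive ratio.} In Section~\ref{sec:on}, we turn the process into a deterministic online algorithm of total cost
\[ O\bigl(n+\OPT\cdot\log\log n\bigr) \]
from any initial tree (Theorem~\ref{thm:main}). Its amortized cost for a pair $(s,d)$ is also $O(\log|s-d|+\log\log n)$.
\item \textbf{Group requests.} The same competitive bound holds when a request is a set of nodes and costs the number of edges needed to connect them (Corollary~\ref{cor:group}).
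\end{itemize}

The algorithm keeps a non-crossing set of pairs, the \emph{skeleton}, which preserves the nested structure seen so far. When a request crosses many skeleton pairs, at most two shortened pairs replace them. This keeps the skeleton cheap to maintain, but it may discard structure that the offline tree still has. Our main lemma (Lemma~\ref{lem:key}) limits the loss. At each scale, between two consecutive positions that the skeleton remembers, at most two forgotten positions cannot be charged to the offline algorithm. Caches of constant size then suffice.

Several ingredients are borrowed. The view of trees as triangulations is from Sleator, Tarjan and Thurston~\cite{STT}. The balanced reference tree is from~\cite{Wilber,DHIP}, and our spokes play the role of the transition points of~\cite{DHIP}. Cutting a reference tree at $\log\log n$ scales appears in~\cite{CCS,GPSW}. The eviction rule is flush-when-full~\cite{KMRS}.

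\section{Models \& Definitions}

\subsection{All-to-all model}

The nodes are the keys $1,\dots,n$, where $n\ge4$. The input is a sequence $\sigma=((s_i,d_i))_{i=1}^m$ of pairs of distinct keys. Distances are symmetric, so we take $s_i<d_i$. Request $i$ is routed in the BST $G_{i-1}$, which may then be changed to $G_i$. We have
\[
\text{Total Cost}=\sum_{i=1}^m\Bigl(\dist_{G_{i-1}}(s_i,d_i)+\rot(G_{i-1},G_i)\Bigr),
\]
where $\rot$ counts the rotations used. This is the model of~\cite{Shiran} with the rotation cost of~\cite{SplayNet} in place of a fixed price.

Identify each tree edge with the interval of keys below it. Then $\dist_G(s,d)$ is the number of these intervals that contain exactly one of $s,d$. A rotation replaces one interval by another, so it changes any distance by at most $1$.

\subsubsection*{Problem settings}
\begin{itemize}
\item \textbf{Offline:} The algorithm knows $\sigma$ and chooses $G_0$. The least total cost is $\OPT(\sigma)$. Note that $\OPT(\sigma)\ge m$.
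\item \textbf{Online:} The tree $G_0$ is given, and $G_i$ may depend only on $G_0$ and the first $i$ requests.
\end{itemize}

\subsection{Chord model}

Let $V=\{0,\dots,N-1\}$ be the vertices of a convex polygon, in order. A \emph{chord} is a pair $(a,b)$ with $a<b$. Sides of the polygon count as chords. Chords $(a,b)$ and $(c,d)$ \emph{cross} if $a<c<b<d$ or $c<a<d<b$. A \emph{dissection} is a non-crossing set of chords that contains all sides. We identify each of its faces with the vertex set of that face. In a \emph{triangulation} every face is a triangle. A \emph{flip} replaces one diagonal of a triangulation by the other diagonal of its quadrilateral.

In the chord model, the requests are chords, and each must belong to the current triangulation when it is served. We write $\Phi$ for the least number of flips that an offline algorithm needs, with a free choice of initial triangulation.

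To translate $\sigma$, let $N=3n+2$ and name the vertices
\[ 0^+,\ 1^-,1^\circ,1^+,\ \dots,\ n^-,n^\circ,n^+,\ (n+1)^-. \]
Replace each pair $(s,d)$ by the three chord requests
\begin{equation}\label{eq:three}
(s^-,s^+),\qquad(d^-,d^+),\qquad(s^\circ,d^\circ).
\end{equation}

\begin{proposition}\app\label{prop:translate}\footnote{Statements marked $\star$ are proved in the Appendix.}
The translated sequence has $\Phi=O(\OPT(\sigma))$.
\end{proposition}

\subsection{Competitive Ratio}

\begin{definition}
An online algorithm is \emph{$\rho$-competitive} if its total cost is at most $\rho\cdot\OPT(\sigma)+O(n)$ for every $\sigma$ and every $G_0$.
\end{definition}

\section{Analysis of offline algorithms}\label{sec:off}

This section works in the chord model, and $m$ denotes the number of chord requests. We define a process that depends only on the requests, and show that it bounds $\Phi$ from below.

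\subsection{Tiles and marks}

Let $L$ be the least positive integer with $2^{2^L}\ge N$, and let $H=2^L$. Thus $H=O(\log N)$ and $L=O(\log\log N)$. A \emph{cell} of \emph{level} $h\in\{0,\dots,H\}$ is an integer interval $[i2^h,(i+1)2^h)\subseteq[0,2^H)$.

A \emph{tile} of \emph{scale} $j\in\{0,\dots,L\}$ is a pair $(T,j)$, where $T$ is a cell whose level $h$ is a positive multiple of $2^j$. We call $T$ its \emph{top} and $[h-2^j,h]$ its \emph{span}. Its \emph{slots} are the cells of level $h-2^j$ inside $T$. A slot is always considered together with its tile. Any two spans are nested or have disjoint interiors.

For $j\ge1$, the \emph{upper half} of $(T,j)$ is $(T,j-1)$. Its \emph{lower halves} are the tiles $(C,j-1)$, where $C$ is a slot of the upper half. A slot $x\subset C$ of $(T,j)$ has two \emph{projections}: the slot $C$ of the upper half and the slot $x$ of $(C,j-1)$. Each tile of scale less than $L$ is a half of exactly one tile.

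Let $x$ be a slot of a tile with top $T$, and let $(u,v)$ be a chord.
\begin{itemize}
\item The chord \emph{pins} $x$ if one endpoint lies in $x$ and the other lies outside $T$.
\item The chord \emph{covers} $x$ if $u,v\in T$ and $u<\min x\le\max x<v$.
\item The tile \emph{separates} the chord if $u$ and $v$ lie in two different slots of it.
\end{itemize}
Exactly one tile of each scale separates a given chord, and only these tiles have slots that it covers. A chord that pins $x$ crosses every chord that covers $x$.

Algorithm~\ref{alg} maintains a dissection $F$, the \emph{skeleton}, and a set $M$ of marked slots, the \emph{marks}. A slot is \emph{pinned} or \emph{covered} if some chord of $F$ pins or covers it. A mark of positive scale is \emph{loose} if it is neither pinned nor a projection of a mark. Initially $F$ consists of the sides, and $M$ consists of the pinned slots and all slots of scale $0$.

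\begin{algorithm}[h]
\caption{Processing a chord request $(u,v)$}\label{alg}
Delete from $F$ all chords that cross $(u,v)$, and insert $(u,v)$. If chords $(p,r)$ with $p<u<r<v$ were deleted, insert $(p^*,u)$, where $p^*$ is the least such $p$. If chords $(r,q)$ with $u<r<v<q$ were deleted, insert $(v,q^*)$, where $q^*$ is the greatest such $q$\;
Mark every pinned slot\;
Unmark every covered slot\;
While four consecutive marks of some tile are all loose, unmark these four\;
\end{algorithm}

In step 4, ``consecutive'' refers to the left-to-right order of the marks of the tile, so unmarked slots may lie between them. A deleted chord $(p^*,r)$ is a \emph{source} of $(p^*,u)$, and likewise for $(v,q^*)$. A request \emph{visits} the slots that it pins. The visit is \emph{rightward} if the slot contains $u$, and \emph{leftward} if it contains $v$. A \emph{marking} is a change of one slot from unmarked to marked.

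\begin{lemma}\app\label{lem:inv}
Initially and after each request, $F$ is a dissection and:
\begin{itemize}
\item[(M1)] all pinned slots and all slots of scale $0$ are marked;
\item[(M2)] the projections of a mark are marked;
\item[(M3)] no covered slot is marked;
\item[(M4)] no tile has four consecutive marks that are all loose.
\end{itemize}
Initial marks are never removed. Every slot newly marked for a request $(u,v)$ contains $u$ or $v$. At each scale, all but at most two of these slots are visited by the request.
\end{lemma}

\begin{lemma}\label{lem:inherit}
Suppose that a request does not cross a chord $e$. Then every inserted chord that crosses $e$ is contained, as an interval, in a deleted chord that crosses $e$.
\end{lemma}
\begin{proof}
Let $e=(b,c)$. By symmetry, the inserted chord is $(p^*,u)$, with a source $(p^*,r)$ where $u<r<v$. If $b<p^*<c<u$, the source crosses $e$. If $p^*<b<u<c$, then $v\le c$ because the request does not cross $e$. Hence $r<c$, and the source crosses $e$ again.
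\end{proof}

\subsection{The lower bound}

Fix an optimal offline execution, and let $Y$ be its current triangulation. Before each request, $Y$ makes its flips, so it contains the request while Algorithm~\ref{alg} runs. In particular, no request crosses a chord of the current $Y$.

A \emph{spoke} of a tile with top $T$ is a triangle of $Y$ with two vertices in different slots and the third outside $T$. Its \emph{home} is the slot of its middle vertex. A triangle is a spoke of at most one tile per scale. Indeed, cells are nested or disjoint, so only one pair of its vertices can share a cell that misses the third, and the tile must separate that pair. A slot $x$ is the home of at most one spoke at a time. This follows from Lemma~\ref{lem:sperner}, applied to the vertices before, in and after $x$.

Let $a<b<c$ be a spoke with $c>\max T$ and home $x$. An \emph{obstacle} for it is a chord $(p,r)\in F$ that crosses $(b,c)$ and has $p\le\max x$ and $r>\max T$. If the outside vertex is on the left, we use the mirror definition. By Lemma~\ref{lem:inherit}, a spoke without obstacles gains none for as long as it exists.

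An \emph{event} occurs at a slot $x$ when
\begin{itemize}
\item a flip creates or destroys a spoke of its tile with a vertex in $x$, or
\item step 1 changes a spoke with home $x$ from having an obstacle to having none.
\end{itemize}
We regard visits as occurring in step 2. A slot is \emph{calm} if it has been visited and no event has occurred at it since its last visit. Its \emph{direction} is the direction of that visit.

\begin{lemma}\label{lem:key}
After step 2 of any request, a run of consecutive unpinned slots of a tile contains at most one calm slot of each direction.
\end{lemma}

\begin{proof}
By symmetry, suppose that $x_1<x_2$ are calm rightward slots in such a run. Let $T$ be the top. Let $x_i$ have been last visited at time $t_i$, by a request $(u_i,v_i)$ with $u_i\in x_i$ and $v_i>\max T$.

\emph{Three spokes.} The last slot of $T$ is pinned by the side $(\max T,\max T+1)$, so neither $x_i$ is last. At time $t_i$, apply Lemma~\ref{lem:sperner} to the polygon $[u_i,v_i]$, which $Y$ triangulates. It gives a spoke $(a_i,b_i,c_i)$ with
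\[ u_i\le a_i\le\max x_i<b_i\le\max T<c_i\le v_i. \]
Since $x_i$ is calm, this spoke has existed ever since. The two spokes now coexist, so $c_2\le c_1$. Apply Lemma~\ref{lem:sperner} to the polygon between $(a_1,c_1)$ and $(a_2,c_2)$, with the arcs $[a_1,\min x_2)$, $[\min x_2,a_2]$ and $[c_2,c_1]$. It gives a spoke $S=(a,b,c)$ with
\[ a_1\le a<\min x_2\le b\le a_2,\qquad c_2\le c\le c_1. \]
The home of $S$ is $x_2$, so $S$ has existed since time $t_2$.

\emph{The spoke $S$ has no obstacle.} Call a chord $(p,r)$ \emph{bad} if $p<\min x_1$ and $\max T<r<c_1$. Right after request $t_1$, the skeleton has no bad chord, since such a chord would cross $(u_1,v_1)$. Among chords with $p<\min x_1$ and $r>\max T$, the bad ones are exactly those that cross $(a_1,c_1)$. By Lemma~\ref{lem:inherit}, the skeleton still has no bad chord.

Suppose that $(p,r)$ is now an obstacle for $S$. No slot from $x_1$ to $x_2$ is pinned, so $p<\min x_1$. As the chord crosses $(b,c)$, we get $r<c\le c_1$. Thus it is bad, which is impossible. Since $x_2$ is calm, $S$ has had no obstacle at any time since the visit at $t_2$.

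\emph{The slot $x_2$ stays pinned.} Call $(z,y)\in F$ a \emph{witness} if
\[ b\le z\le a_2\qquad\text{and}\qquad c_2\le y\le c. \]
A witness pins $x_2$. At time $t_2$, the request $(u_2,v_2)$ is a witness, because $a<u_2$ and it crosses neither $(a,b)$ nor $(a,c)$. Suppose that a later request $(u,v)$ deletes a witness $(z,y)$. This request crosses neither $(b,c)$ nor $(a_2,c_2)$. There are two cases.

Case 1: $u<z<v<y$. From $b<v<c$ we get $u\ge b$. From $u<a_2$ we get $v\ge c_2$ or $v\le a_2$. If $v\ge c_2$, the request is a witness. Otherwise consider $(v,q^*)$, where $q^*\ge y$. Its source $(r,q^*)$ has $b<r<a_2$ and is not an obstacle. Hence $q^*\le c$, and $(v,q^*)$ is a witness.

Case 2: $z<u<y<v$. From $b<u<c$ we get $v\le c$. From $v>c_2$ we get $u\le a_2$ or $u\ge c_2$. If $u\le a_2$, the request is a witness. Otherwise consider $(p^*,u)$, where $p^*\le z$. Its source $(p^*,r)$ has $\max T<r<c$ and is not an obstacle. Hence $p^*\ge b$, and $(p^*,u)$ is a witness.

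A witness therefore exists now. This contradicts the assumption that $x_2$ is unpinned.
\end{proof}

\begin{theorem}\label{thm:lb}
The total number $K$ of markings made by Algorithm~\ref{alg} on $m$ chord requests satisfies $K=O\bigl(N+(\Phi+m)L\bigr)$.
\end{theorem}

\begin{proof}
Fix a scale $j\ge1$. By Lemma~\ref{lem:inv}, only slots that contain an endpoint of some request are ever marked or unmarked, so we consider only these. Let $N_j$ be their number. At most $2m$ of them have level $0$, and the levels of the others are positive multiples of $2^j$. Thus
\[ N_j\le 2m+2N/2^{2^j}+H/2^j,\qquad\text{and so}\qquad\sum_jN_j=O(N+mL). \]
Give a slot potential $1$ if it is unmarked, $0$ if it is marked and calm, and $2$ if it is marked and not calm. The initial total is at most $2N_j$. We bound the number of markings plus the increase in potential.

\emph{Events.} A flip involves four triangles, so it causes at most $8$ events of the first kind. Each spoke causes at most one event of the second kind. At most $N_j$ initial spokes have their home in a slot under consideration, and at most $2\Phi$ spokes are created later. There are thus at most $10\Phi+N_j$ events, and each contributes at most $2$.

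\emph{Step 2.} A visited slot becomes calm. If it was unmarked, its drop in potential pays for the marking. Each of the at most two other markings contributes at most $2$.

\emph{Step 3.} Only the at most three inserted chords can cover a mark. The slots that one chord covers at scale $j$ form a run of unpinned slots. By Lemma~\ref{lem:key}, at most two of them are calm. The step contributes at most $6$.

\emph{Step 4.} Four consecutive loose marks lie in a run of unpinned slots, since all pinned slots are marked. At most two of them are calm, so the potential does not increase.

There are therefore at most $4N_j+20\Phi+10m$ markings at scale $j$. Summing over $j$ proves the theorem.
\end{proof}

\section{Analysis of online algorithms}\label{sec:on}

We now build a triangulation from $F$ and $M$. Changing a mark will cost $O(1)$ chord changes, and changing a skeleton chord will cost $O(L)$.

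\subsection{From marks to triangulations}

Let $C$ be a cell of level $0<h<H$, and let $2^j$ be the largest power of two that divides $h$. Write $\lambda(C)=(C,j)$. This tile is a lower half of a tile of scale $j+1$, which we call $\tau(C)$. The span $[h-2^j,h+2^j]$ of $\tau(C)$ is the smallest span with $h$ in its interior.

A \emph{gap} of a tile is the union of a maximal run of unmarked slots. Let $Q$ be a face of $F$. A tile is \emph{low} for $Q$ if its top does not contain $Q$. The family $\mathcal D(Q)$ consists of the following intervals:
\begin{itemize}
\item all gaps of low tiles;
\item all cells $C$ that do not contain $Q$, except those of positive level for which $\tau(C)$ is low and has a mark inside $C$.
\end{itemize}
No member of $\mathcal D(Q)$ contains $Q$. A member $R$ with $|R\cap Q|\ge2$ \emph{yields} the chord $(\min(R\cap Q),\max(R\cap Q))$. Let $E(F,M)$ consist of $F$ and the chords yielded in all its faces. This definition makes sense for any dissection $F$ and any set $M$ of slots.

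\begin{lemma}\app\label{lem:faces}
If (M1)--(M4) hold, then $E(F,M)$ is a dissection whose faces have at most $54$ vertices.
\end{lemma}

\begin{lemma}\label{lem:sep}
Let $u<v$ be vertices of a face $Q$, and suppose that all slots pinned by $(u,v)$ are marked. Then $O(L)$ members of $\mathcal D(Q)$ contain exactly one of $u$ and $v$.
\end{lemma}
\begin{proof}
By symmetry, we count members that contain $u$ but not $v$. If the member is a gap, the slot of $u$ is unmarked. The top of the tile therefore contains $v$, so the tile separates $(u,v)$. There is at most one such gap per scale.

Now let the member be a cell $C$ of positive level. If the top of $\tau(C)$ missed $v$, then $\tau(C)$ would be low and have a mark inside $C$. Hence $\tau(C)$ separates $(u,v)$. This tile and $u$ determine $C$, so there is at most one such cell per scale. Finally, there is one cell of level $0$.
\end{proof}

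\begin{lemma}\label{lem:stable}
Let $F$ be a dissection and $M$ a set of slots.
\begin{itemize}
\item[(a)] Let $e\notin F$ cross no chord of $F$. If $M$ contains all slots that $e$ pins and none that $e$ covers, then $E(F,M)$ and $E(F\cup\{e\},M)$ differ in $O(L)$ chords.
\item[(b)] If $M$ contains all pinned slots and $x\notin M$ has positive scale, then $E(F,M)$ and $E(F,M\cup\{x\})$ differ in at most four chords.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The chord $e=(u,v)$ splits one face $Q$ into $Q_1=Q\cap[u,v]$ and an outer face $Q_2$, which also contains $u$ and $v$. Since $Q_2$ has the same minimum and maximum as $Q$, we have $\mathcal D(Q_2)=\mathcal D(Q)$. Consider an interval $R$ in $\mathcal D(Q)$ or $\mathcal D(Q_1)$.

If $R$ contains $[u,v]$ or is disjoint from it, then $R$ yields the same chord in $Q_2$ as in $Q$, if any, and none in $Q_1$. By Lemma~\ref{lem:sep}, only $O(L)$ intervals contain exactly one of $u,v$.

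It remains to consider $R$ strictly between $u$ and $v$, where $R\cap Q=R\cap Q_1$. Its membership in the two families can differ only because of a tile whose top contains both $u$ and $v$. All slots of that tile inside $R$ are covered by $e$, and so are unmarked. Hence a cell $R$ belongs to both families. If $R$ is a gap of such a tile, then the tile separates $e$ and has no other gap between $u$ and $v$. This leaves at most one exception per scale.

(b) Let $T$ be the top of the tile of $x$. Only faces $Q\not\subseteq T$ are affected. For these, one gap is replaced by at most two. In addition, the slot of the upper half that contains $x$ may leave the family, if it held no mark of the tile before. None of these four intervals contains a pinned slot of the tile.

It suffices to show that such an interval $R$ meets at most one face $Q\not\subseteq T$. Suppose that it meets two. They lie on opposite sides of some chord $(a,b)\in F$, say with $Q\subseteq[a,b]$. As $R$ is an interval that meets both faces, it contains $a$ or $b$. This chord pins no slot in $R$, so both $a$ and $b$ lie in $T$. Then $Q\subseteq T$, a contradiction.
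\end{proof}

Let $X_t$ be obtained from $E(F,M)$ after the $t$-th chord request by joining the least vertex of each face to all other vertices of that face.

\begin{theorem}\label{thm:chord}
The triangulation $X_t$ is computed online and contains the $t$-th request. Over $m$ chord requests,
\[ \sum_t|X_t\setminus X_{t-1}|=O(K+mL)=O\bigl(N+(\Phi+m)L\bigr). \]
Inside any one face of the skeleton, each vertex has $O(L)$ chords of $X_t$.
\end{theorem}

\begin{proof}
Suppose that a request changes $(F,M)$ to $(F',M')$. Compare $E(F,M)$ with $E(F',M')$ in three stages. First delete the chords of $F\setminus F'$ one by one, keeping $M$. Then change $M$ to $M'$ one slot at a time, keeping $F\cap F'$. Finally insert the chords of $F'\setminus F$, keeping $M'$.

By (M1) and (M3), Lemma~\ref{lem:stable}(a) applies in the first and third stages. Part (b) applies in the second, since every slot pinned by $F\cap F'$ lies in $M\cap M'$. In total, at most $3m$ skeleton chords are inserted, and at most that many are deleted. There are $K$ markings and at most $K$ unmarkings. Thus $E$ undergoes $O(K+mL)$ chord changes.

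A new face of $E$ has a new chord as a side or a removed chord as a diagonal. By Lemma~\ref{lem:faces}, it contributes $O(1)$ chords to $X_t$. This proves the first bound, and Theorem~\ref{thm:lb} gives the second.

For the last claim, let $R\in\mathcal D(Q)$ yield a chord at $z$. Then $R$ contains $z$ and misses one of its two neighbours on the boundary of $Q$. By Lemma~\ref{lem:sep}, there are $O(L)$ such intervals. Triangulating faces of bounded size multiplies this number by a constant.
\end{proof}

\subsection{Competitive Analysis}

The all-to-all algorithm routes $(s_i,d_i)$ in its current tree and passes the chords~\eqref{eq:three} to Algorithm~\ref{alg}. In $X_{3i}$, it then contracts every triple $k^-,k^\circ,k^+$ to one vertex $k$. Contracting a side of a triangulated polygon leaves a triangulated polygon, so the result triangulates $\{0,\dots,n+1\}$. The algorithm rotates to the corresponding BST $G_i$, using Theorem~\ref{thm:stt}.

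\begin{lemma}\app\label{lem:close}
For every $i$, we have $\dist_{G_i}(s_i,d_i)=O(L)$.
\end{lemma}

\begin{theorem}\label{thm:main}
In the all-to-all model with unit-cost rotations, this deterministic online algorithm takes polynomial time per request. For every initial tree and every sequence $\sigma$, its total cost is
\[ O\bigl(n+\OPT(\sigma)\log\log n\bigr). \]
Its total cost is also $O\bigl(n+\sum_i(\log|s_i-d_i|+\log\log n)\bigr)$.
\end{theorem}

\begin{proof}
Only the $O(NL)$ slots that meet $V$ need to be stored, so each request takes polynomial time.

By Theorem~\ref{thm:stt}, the tree of $X_0$ is $O(n)$ rotations from $G_0$. Contraction does not increase the number of chords in which two triangulations differ. By Theorems~\ref{thm:stt} and~\ref{thm:chord}, the algorithm thus makes $O(n+K+mL)$ rotations in total. By Lemma~\ref{lem:close},
\[ \dist_{G_{i-1}}(s_i,d_i)\le\rot(G_{i-1},G_i)+O(L). \]
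The total cost is therefore $O(n+K+mL)$ as well. The first bound now follows from Theorem~\ref{thm:lb}, Proposition~\ref{prop:translate} and $m\le\OPT(\sigma)$.

For the second bound, suppose that a chord request $(u,v)$ visits a slot of level $h$ with $2^h\ge v-u$. That slot is the first or last of its tile and is pinned by a side, so it is already marked. By Lemma~\ref{lem:inv}, the request causes $O(1+2^{-j}\log(v-u))$ markings at scale $j$. This is $O(L+\log(v-u))$ over all scales.
\end{proof}

\begin{corollary}\app\label{cor:group}
Suppose that each request is a set of at least two keys, whose routing cost is the number of edges in the smallest subtree containing it. With unit-cost rotations, there is a deterministic $O(\log\log n)$-competitive online algorithm.
\end{corollary}

\section{Conclusion}

When restructuring is paid per rotation, a BST network can follow arbitrary pairwise traffic within a factor $O(\log\log n)$ of the offline optimum, without randomization. The logarithmic lower bound for a fixed restructuring price therefore does not extend to rotation cost.

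We do not obtain a constant ratio, and our cost bounds are amortized. It remains open whether pairs are inherently harder than a single source, and whether nodes that see only their own traffic can achieve the same guarantee.

\appendix
\section{Appendix}

\subsection*{Omitted Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:translate}]
Let $G$ be the offline tree. If the subtree of key $k$ holds the keys strictly between $\ell$ and $r$, assign to $k$ the pentagon $\{\ell^+,k^-,k^\circ,k^+,r^-\}$. These pentagons dissect the polygon, and two of them share a side exactly when their keys are adjacent in $G$. Triangulate each with the chords $(k^-,k^+)$ and $(\ell^+,k^+)$.

A rotation changes only the union of two pentagons, so it takes $O(1)$ flips. The first two chords of~\eqref{eq:three} are always present. For the third, the pentagons along the path from $s$ to $d$ form a polygon with $O(\dist_G(s,d))$ vertices. By Theorem~\ref{thm:stt}, $O(\dist_G(s,d))$ flips suffice to insert $(s^\circ,d^\circ)$ and then restore the pentagons.
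\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
The inserted chords do not cross one another, and no surviving chord crosses $(u,v)$. Suppose that an old chord $(a,b)$ crosses $(p^*,u)$, whose source is $(p^*,r)$. It does not cross the source, so $p^*<a<u<b\le r<v$, and it was deleted. The chord $(v,q^*)$ is symmetric. Sides cross nothing, so $F$ remains a dissection.

A pinned slot, or a slot of scale $0$, is neither covered nor loose. This gives (M1). It also shows that the initial marks stay, since sides are never deleted. The projections of a pinned slot are pinned, so (M2) holds initially and after step 2. If a projection of $x$ is covered, then so is $x$, so step 3 preserves (M2). Step 4 preserves it because loose marks are not projections of marks. Steps 3 and 4 enforce (M3) and (M4), both of which also hold initially.

A newly marked slot that is not visited is pinned by $(p^*,u)$ or by $(v,q^*)$. Consider the former, with source $(p^*,r)$, where $u<r<v$. Let $x$ be the slot and $T$ the top of its tile. If $p^*\in x$ and $u\notin T$, the source already pinned $x$. So $u\in x$ and $p^*\notin T$. Since $x$ is not visited, $v\in T$. If $v\in x$, then $r\in x$, and again the source pinned $x$. Hence the tile separates $(u,v)$, which leaves one slot per scale. The chord $(v,q^*)$ gives at most one more.
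\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:faces}]
Fix a face $Q$ of $F$. We call the intervals of $\mathcal D(Q)$ members. Repeated use of (M2) gives the following.
\begin{itemize}
\item[(P)] Let $y$ be a mark of a tile $\theta$. Let $\theta'$ be a tile whose top contains $y$ and whose span lies within that of $\theta$. Then the slot of $\theta'$ that contains $y$ is marked.
\end{itemize}
This has a consequence for cells.
\begin{itemize}
\item[(P$'$)] If $y$ is a mark of a low tile with top $T$, then no cell $C$ with $y\subsetneq C\subsetneq T$ is a member.
\end{itemize}
Indeed, the span of $\tau(C)$ lies within the span of that tile. Hence $\tau(C)$ is low, and by (P) it has a mark inside $C$.

\emph{Members are nested or disjoint.} This is clear for two cells. If a cell and a gap overlap and neither contains the other, the cell contains a mark next to the gap, contrary to (P$'$). Now take two gaps that meet. If the spans of their tiles have disjoint interiors, one gap lies inside a single slot of the other. If one span lies within the other, then by (P) the gap with the smaller span contains no mark of the other tile. It therefore lies inside the other gap.

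\emph{A counting fact.} Let $I$ be an interval inside the top of a tile $\theta$. Suppose that no mark of $\theta$ strictly between two vertices of $Q\cap I$ is a projection of a mark. Then at most $9$ gaps and marks of $\theta$ meet $Q\cap I$.

To see this, note that a slot strictly between two vertices of $Q\cap I$ is not pinned, since the pinning chord would cut the face $Q$. The marks strictly between the extreme vertices of $Q\cap I$ are thus loose and consecutive. By (M4) there are at most three. Together with the slots of the extreme vertices, this gives at most five marks and four gaps.

\emph{Splitting a cell.} Let $C$ be a member cell of positive level. It is partitioned by the gaps and marks of the low tile $\lambda(C)$. The gaps are members. So is each mark $x$. This is clear if $x$ has level $0$. Otherwise the top of $\tau(x)$ strictly contains $C$, so by (P$'$) the tile $\tau(x)$ cannot be low and have a mark inside $x$.

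Suppose that a mark of $\lambda(C)$ strictly between two vertices of $Q$ is a projection of a mark. Then the same cell is a mark of $\tau(C)$. Since $C$ is a member, $\tau(C)$ is not low. The chord $(\min Q,\max Q)\in F$ then covers this mark of $\tau(C)$, contrary to (M3). The counting fact thus applies with $I=C$, and at most $9$ parts meet $Q$.

\emph{Splitting a gap.} Let $R$ be a gap of a low tile $\theta$, which has positive scale by (M1). Call a slot of the upper half \emph{mixed} if it meets $R$ and contains a mark of $\theta$. There are at most two mixed slots. By (M2), $R$ is partitioned by
\begin{itemize}
\item the gaps and marks of the upper half that lie inside $R$, and
\item the gaps and marks inside $R$ of the lower halves whose tops are mixed.
\end{itemize}
The halves are low, so these gaps are members. A mark $C$ in the first group is a member, because $\tau(C)=\theta$ has no mark inside it. A mark $x$ in the second group is an unmarked slot of $\theta$. If it has positive level, the span of $\tau(x)$ contains that of $\theta$, so by (P) the tile $\tau(x)$ has no mark inside $x$. Hence $x$ is a member too.

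A slot of a half that lies inside $R$ is not a projection of a mark, since $R$ contains no mark of $\theta$. Apply the counting fact to each of the at most three halves, with $I$ the part of $R$ in its top. At most $27$ parts meet $Q$.

\emph{Conclusion.} The two child cells of the smallest cell containing $Q$ are members, and they split $Q$ in two. Repeated splitting of any member ends in cells of level $0$. This is because each step passes from a cell to a tile with that top, to a tile of smaller scale, or to a strictly smaller cell.

Consider $Q$ together with the nonempty sets $R\cap Q$ for members $R$. They are runs of consecutive vertices of $Q$, and they are nested or disjoint, so the chords that they yield do not cross. By the above, each such set of size at least two has at most $27$ maximal proper subsets in this family, and these partition it. The face directly under its chord consists of the endpoints of these subsets, so it has at most $54$ vertices. Every face of $E(F,M)$ inside $Q$ arises in this way.
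\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:close}]
Write $(s,d)$ for the request. The contracted triangulation contains the chord $(s,d)$. Let $\Delta$ be the triangle on its outer side. Walking around the vertex $s$ from $\Delta$ to the triangle of key $s$ crosses exactly the chords $(s,r)$ with $r>d$. We show that there are $O(L)$ of these. Each comes from a chord $(z,y)\in X_{3i}$ with $y>d^+$. Here $z\in\{s^-,s^\circ\}$, since $(s^+,y)$ would cross $(s^\circ,d^\circ)$.

Every skeleton chord with left endpoint $s^-$ ends at or before $s^+$. This follows by induction: $s^-$ is never the right endpoint of a request, so a new such chord is $(s^-,s^+)$ or is shorter than a source with the same left endpoint.

The request $(s^-,s^+)$ removes all skeleton chords at $s^\circ$ except the two sides. The next request creates none there, and the third creates none that ends beyond $d^\circ$.

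For either choice of $z$, the chords $(z,y)$ with $y>d^+$ therefore lie in one face of the skeleton. By Theorem~\ref{thm:chord}, there are $O(L)$ of them. The mirror argument, with $d^+$, $d^\circ$ and the request $(d^-,d^+)$, shows that the triangle of key $d$ is also within distance $O(L)$ of $\Delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:group}]
Replace a request $k_1<\dots<k_g$ by the pairs $(k_1,k_2),\dots,(k_{g-1},k_g)$, and run the algorithm of Theorem~\ref{thm:main}. An edge lies in the connecting subtree exactly when its interval contains just one key of some pair. An interval does so for at most two pairs. The optimum for the pairs is thus at most twice the optimum for the groups.

Consider an edge of the online connecting subtree when the group arrives, and a pair of which its interval contains just one key. Either a rotation removes the interval before this pair is routed, or the edge is paid for when it is routed. The online cost for the groups is thus at most twice the online cost for the pairs.
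\end{proof}

\subsection*{Background Theorems from Prior Work}

\begin{theorem}[Sleator, Tarjan and Thurston~\cite{STT}]\label{thm:stt}
BSTs on $1,\dots,n$ correspond bijectively to triangulations of $\{0,\dots,n+1\}$. Key $k$ corresponds to the triangle with middle vertex $k$, tree edges correspond to diagonals, and rotations correspond to flips. Any two triangulations of a $k$-gon are joined by at most $2k$ flips, through the triangulation whose diagonals all meet one vertex.
\end{theorem}

Applying this inside each non-triangular face of $X\cap X'$ joins two triangulations $X,X'$ by at most $8|X'\setminus X|$ flips, which can be found in polynomial time.

\begin{lemma}[Sperner's lemma for polygons]\label{lem:sperner}
If the vertices of a triangulated polygon are split into three nonempty arcs, then exactly one triangle has a vertex in each arc.
\end{lemma}

This follows by contracting the sides within each arc one at a time. Each contraction removes one triangle, which has two vertices in that arc, and a single triangle remains at the end.

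\end{document}
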